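# Two or Full: The Rank That a Deep CoLA Network Needs to Replace a Pre-Norm Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

In a CoLA transformer, each sublayer moves the $d$-dimensional hidden state within an $r$-dimensional subspace. We ask whether depth can compensate: which full-rank pre-norm layers $h\mapsto h+Wh/\|h\|$ are uniform limits of deep stacks of such low-rank updates? A single eigenvalue decides. On a spherical shell of inner radius $s_0$, **rank two suffices** if $(W+W^\top)/2$ has an eigenvalue at least $-s_0$. Otherwise **even rank $d-1$ fails**, at every depth and with arbitrary continuous branches. The reason is that a network which turns a shell inside out must contain one layer whose activations have full rank. We also compute the **exact approximation error** of every $O(d)$-equivariant target, and it is the same for all ranks from $1$ to $d-1$. For $h\mapsto h-\mathrm{RMSNorm}(h)$, it is half the largest output. With one unused residual coordinate, rank one reproduces every pre-norm linear layer.

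## 1 Introduction

Liu et al. (2025) introduced CoLA, which substitutes an auto-encoder $B\sigma(Ax)$ of rank $r$, by default $d/4$, for each weight matrix of a transformer. Their theory compares one such layer with one linear layer of the same rank. They also note that CoLA differs from a narrow model, because the residual stream keeps its full dimension. We study how much this full-size stream can recover.

**Motivation:** Different sublayers write to different subspaces, so one might expect many low-rank sublayers to do the work of a full-rank one. For linear maps this is true, since Gaussian elimination changes one coordinate at a time. Transformers, however, normalize the input of each branch. We therefore ask: *which full-rank pre-norm layers can be spread over many low-rank layers?*

**Limitations of existing results:** The universality theorems we know for low-rank residual blocks either measure error in $L^p$ or widen the stream. The topological lower bounds for narrow networks use layers that are injective, or nearly so, whereas a low-rank block can fold and collapse its input. Neither kind of result settles the question.

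**Contributions:**

- We prove that any network which turns a shell inside out has **one layer with full-rank activations**. Hence no rank below $d$ is uniformly universal, in any dimension $d\ge2$.
- We determine, for every $2\le r<d$, **exactly which pre-norm linear layers** rank-$r$ networks approximate.
- We compute the **exact error** for every radial target and every $1\le r<d$.
- We show that **one spare coordinate** removes the obstruction for both families.

Table 1 summarizes the results for linear layers. Here $\lambda(W)$ is the largest eigenvalue of $(W+W^\top)/2$.

| Target on $s_0\le\lVert h\rVert\le s_1$ | Stream width | Rank needed |
|---|---|---|
| $h+Wh$ | $d$ | at most $1$ |
| $h+Wh/\lVert h\rVert$ with $\lambda(W)\ge -s_0$ | $d$ | at most $2$ |
| $h+Wh/\lVert h\rVert$ with $\lambda(W)<-s_0$ | $d$ | $d$ |
| $h+Wh/\lVert h\rVert$ with any $W$ | $d+1$ | at most $1$ |

*Table 1: Rank needed for uniform approximation at unlimited depth.*

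## 2 Related Work

**Low-Rank Universality.** Residual networks with one neuron per block approximate scalar functions in $L^1$ (Lin and Jegelka, 2018). Flows approximate maps of $\mathbb R^d$, $d\ge2$, in $L^p$ (Li et al., 2023). The closest setting to ours is that of Zhou et al. (2026), who bound the stream width needed at inner width one. They point out that residual blocks can fold, so obstructions for narrow MLPs do not transfer directly. Over a finite alphabet, every map can be computed in place by single-coordinate updates (Burckel et al., 2014).

**Topological Obstructions.** Hanin and Sellke (2017), Johnson (2019), Hwang (2023) and Ren and Lim (2026) prove width lower bounds for monotone activations. Kuehn et al. (2026) study obstructions for narrow ResNets. Chu and Weinkove (2026) show that ReLU networks need width $2d$ for maps of $\mathbb R^d$ when $d\in\{2,3,4,7,8\}$.

Width bounds have consequences for rank. The invertible map $(h,y)\mapsto(h+B(y+g(h)),\,\eta(y+g(h)))$ of $\mathbb R^{d+r}$ simulates the block $h+Bg(h)$ as $\eta\to0$. This route cannot give our bounds, because invertible networks of width $d+1$ already compute some of our hardest targets (Section 4). Nested spheres are a standard obstruction for homeomorphisms (Dupont et al., 2019). Our new step is to control their nesting through non-injective layers.

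**Controllability.** Generating flows by Lie brackets is an established technique (Andersén and Lempert, 1992; Cuchiero et al., 2020; Agrachev and Sarychev, 2022). We include the version needed for bias-free CoLA layers.

## 3 Trading Rank for Depth

### 3.1 A Motivating Example

Throughout, $d\ge2$, $u$ denotes a unit vector, and $S_s$ is the sphere of radius $s$ about the origin. Define
$$T_W(h)=h+W\frac{h}{\|h\|},\qquad\text{so that}\qquad T_W(su)=(sI+W)u. \tag{1}$$
This is the action of a full-rank LLaMA attention sublayer on the first token, with the RMSNorm gain absorbed into $W$ and its stabilizer set to zero.

Take $W=-I$. The sphere $S_{1/4}$ is sent to $S_{3/4}$, and $S_{3/4}$ is sent to $S_{1/4}$. The shell between them is turned inside out.

Rank-one updates can also move an outer sphere inside an inner one. Keeping the inner sphere fixed, flatten the outer one onto a distant horizontal plane, contract it there to a point, and lower that point to the origin. Nesting is therefore not an invariant of low-rank networks. We will show that every such maneuver must send two points on opposite sides of the shell to the same state, which an accurate approximation of $T_{-I}$ cannot do.

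### 3.2 Low-Rank Residual Networks

A *rank-$r$ block* is a map
$$f(h)=h+Bg(h),\qquad B\in\mathbb R^{d\times r},\quad g:\mathbb R^d\to\mathbb R^r\text{ continuous}. \tag{2}$$
For a continuous target $F$ on a compact set $K\subset\mathbb R^d$, let
$$\mathcal D_r(F):=\inf_N\ \max_{x\in K}\|N(x)-F(x)\|, \tag{3}$$
where $N$ ranges over all finite compositions of rank-$r$ blocks. Clearly $\mathcal D_d(F)=0$.

- Fix the preceding tokens in a causal CoLA model. Every attention or MLP sublayer then acts on the current token as a block (2), since its branch ends with a factor $B$.
- Square linear read-in and read-out maps are compositions of rank-one blocks.
- All our lower bounds remain valid if arbitrary continuous injections $\mathbb R^d\to\mathbb R^d$ are inserted between blocks. This covers a final RMSNorm with positive stabilizer.

A *CoLA neuron* is the special block $h\mapsto h+v\,\sigma(w^\top h)$. We take $\sigma$ to be $C^2$ with $\sigma(0)=0$, $\sigma'(0)\ne0$ and $\sigma''(0)\neq0$. These are the conditions of Liu et al., and SiLU and GELU satisfy them.

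### 3.3 Theoretical Analysis

All proofs are in Appendix A. For $F$ continuous on the shell $b\le\|x\|\le c$, where $0<b<c$, put
$$\gamma:=\min\Big\{\operatorname{dist}\big(F(S_b),\operatorname{conv}F(S_c)\big),\ \min_{u,\ b\le s\le c}\|F(bu)-F(-su)\|\Big\}. \tag{4}$$
The first term measures how far the inner sphere ends up outside the outer one. The second measures how well opposite sides stay apart. Our first result makes no rank assumption.

**Theorem 3.1.** *Let $f_1,\dots,f_L:\mathbb R^d\to\mathbb R^d$ be continuous, with hidden states $h_0(x)=x$ and $h_j=f_j\circ h_{j-1}$. Suppose that $\|h_L-F\|\le\varepsilon<\gamma/2$ on the shell. Then there is a non-injective layer $f_j$ whose activations*
$$\{h_j(x)-h_{j-1}(x):x\in S_b\cup S_c\}$$
*lie in no affine hyperplane. In particular, $\mathcal D_{d-1}(F)\ge\gamma/2$.*

*If every tail $f_L\circ\dots\circ f_i$ is $\Lambda$-Lipschitz, with $\Lambda\ge1$, then this set has width at least $2(\gamma-2\varepsilon)/\Lambda$ in every direction.*

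The last bound does not involve $L$. Thus small full-rank corrections to low-rank activations cannot accumulate over depth to overcome the obstruction.

For pre-norm linear layers and $r\ge2$, there is no other obstruction.

**Theorem 3.2.** *Let $2\le r\le d-1$ and $K=\{s_0\le\|x\|\le s_1\}$, where $0<s_0<s_1$. For every $W\in\mathbb R^{d\times d}$,*
$$\mathcal D_r(T_W)=0\iff\lambda(W)\ge-s_0 .$$
*If $\lambda(W)\ge-s_0$, the approximating networks may be built from CoLA neurons and a single rank-two block. If $\mu:=-s_0-\lambda(W)>0$, then*
$$\mathcal D_{d-1}(T_W)\ge\frac{\mu\,\min\{\mu,\ s_1-s_0\}}{4\,\|s_0I+W\|_2}. \tag{5}$$

We next consider radial maps $F_\rho(su)=\rho(s)u$. These are exactly the $O(d)$-equivariant maps.

**Theorem 3.3.** *Let $K=\{s_0\le\|x\|\le s_1\}$, where $0\le s_0<s_1$. Let $\rho:[s_0,s_1]\to\mathbb R$ be continuous, with $\rho(0)=0$ if $s_0=0$. For every $1\le r\le d-1$,*
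$$\mathcal D_r(F_\rho)=\frac12\max_{s_0\le b\le c\le s_1}\big(|\rho(b)|-|\rho(c)|\big). \tag{6}$$
*If $\rho$ does not change sign, compositions of CoLA neurons approach this error.*

For example, take $h-\mathrm{RMSNorm}(h)$ with stabilizer $\epsilon\in(0,1)$, on states of RMS at most one. In RMS units, $\rho(s)=s-s/\sqrt{s^2+\epsilon}$. Its absolute value rises to $(1-\epsilon^{1/3})^{3/2}$ and then returns to zero. For $\epsilon=10^{-6}$, the optimal error is therefore about $\mathbf{0.4925}$, against $0.985$ for the zero map. This holds for every width and every rank below $d$.

The obstruction does not depend on spherical symmetry. For disjoint compact connected sets, say that $X$ *encloses* $Y$ if $Y$ lies in a bounded component of $\mathbb R^d\setminus X$.

**Proposition 3.4.** *Let $K$ contain a smoothly embedded collar $\Sigma\times[-1,1]$ of a closed connected hypersurface, with slices $\Sigma_t$. Suppose that $F$ is injective on the collar, $\Sigma_1$ encloses $\Sigma_0$, and $F(\Sigma_0)$ encloses $F(\Sigma_1)$. Then $\mathcal D_{d-1}(F)>0$.*

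*Consequently, whenever $K$ has nonempty interior, networks of rank $d-1$ are nowhere dense in $C(K,\mathbb R^d)$.*

## 4 One Spare Coordinate

The lower bounds use inputs that occupy the whole stream. Reserving a coordinate as a register, in the manner of Kidger and Lyons (2020), changes the answer.

**Proposition 4.1.** *On a shell with $s_0>0$, let $F$ be any $T_W$ or any $F_\rho$. A composition of rank-one blocks on $\mathbb R^{d+1}$ maps $(x,0)$ exactly to $(F(x),\|x\|)$. For $F_\rho$ with $\rho>0$, all the blocks can be invertible.*

For a radial target on such a shell, raising the rank from $1$ to $d-1$ leaves the error unchanged, while one additional coordinate makes it zero.

## 5 Conclusions

Depth replaces rank for a pre-norm linear layer unless $\lambda(W)<-s_0$, in which case the layer turns a shell inside out and full rank is necessary. For radial targets, the error of any lower rank is exactly half the largest drop in output norm. Both obstructions disappear if the stream has one unused coordinate.

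## 6 Limitations

Our results concern uniform error on full-dimensional input sets. They give no lower bound on average error or perplexity, and they are consistent with the experiments of Liu et al. The constructions give no depth bounds. The single rank-two block in Theorem 3.2 has a general branch. It can be taken to be a wide one-hidden-layer MLP with a rank-two output matrix (Leshno et al., 1993), but we do not show that fixed-size CoLA layers can replace it. We also leave open the classification of the maps $T_W$ at rank one.

## A Proof of Theoretical Results

We use the basic properties of degree and two classical theorems (Deimling, 1985, Chapter 1).

- *Borsuk's theorem:* an odd continuous self-map of a sphere has odd degree.
- *Invariance of domain:* a continuous injection $\mathbb R^d\to\mathbb R^d$ is open.

A *flow map* is the time-one map of a continuous vector field $\xi(t,h)$ that is uniformly Lipschitz in $h$ and satisfies $\xi(t,0)=0$. By Lemma B.3, flow maps are locally uniform limits of compositions of CoLA neurons. Such limits are closed under composition.

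**Proof of Theorem 3.1.** Since $2\varepsilon<\gamma$, the map $h_L$ sends $S_b$ and $S_c$ to sets at distance at least $\gamma-2\varepsilon>0$. It also satisfies $h_L(bu)\ne h_L(-su)$ for all $u$ and all $s\in[b,c]$.

Inputs with different outputs have different states at every layer. Hence every $h_j$ satisfies the hypotheses of Lemma B.2, and one of $h_j(S_b)$, $h_j(S_c)$ encloses the other.

Initially $S_c$ encloses $S_b$. At the output, $\operatorname{conv}h_L(S_c)$ lies within $\varepsilon$ of $\operatorname{conv}F(S_c)$, so it misses $h_L(S_b)$. Thus $h_L(S_c)$ does not enclose $h_L(S_b)$.

Lemma B.1(c) now gives a non-injective $f_j$ whose activations have width at least $\delta_{j-1}+\delta_j>0$ in every direction, where $\delta_i=\operatorname{dist}(h_i(S_b),h_i(S_c))$. This layer cannot be a block of rank below $d$. Under the Lipschitz assumption, $\delta_i\ge(\gamma-2\varepsilon)/\Lambda$ for every $i$. ∎

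**Proof of Theorem 3.2.** *Lower bound.* Suppose $\mu>0$. Put $M=-(s_0I+W)$, so that $u^\top Mu\ge\mu$ for all $u$. Let $\tau=\min\{\mu,s_1-s_0\}$, $b=s_0$ and $c=s_0+\tau$.

The set $T_W(S_b)$ is the boundary of an ellipsoid with support function $\|M^\top u\|$. The set $\operatorname{conv}T_W(S_c)$ has support function $\|(M-\tau I)^\top u\|$. We have
$$\|M^\top u\|^2-\|(M-\tau I)^\top u\|^2=2\tau\,u^\top Mu-\tau^2\ge\tau\mu .$$
So the first support function exceeds the second by at least $\gamma_0:=\tau\mu/(2\|M\|_2)$. The first term of (4) is therefore at least $\gamma_0$. For the second term,
$$\|T_W(bu)-T_W(-su)\|=\|(2M-(s-b)I)u\|\ge2\mu-\tau\ge\mu\ge\gamma_0 ,$$
using $\tau\le\mu\le\|M\|_2$. Theorem 3.1 gives (5).

*Upper bound.* Suppose $\lambda(W)\ge-s_0$.

*Step 1: a generic matrix.* Let $a$ be a unit eigenvector of $(W+W^\top)/2$ for $\lambda(W)$. Since $T_W$ depends continuously on $W$, we may perturb $W$ within the linear space
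$$\mathcal L=\{W':(W'+W'^\top)a\in\mathbb Ra\}.$$
After adding a small multiple of $I$, we have $(W+W^\top)a=2\lambda a$ with $\lambda>-s_0$.

The polynomial $\det[a,W'a,\dots,W'^{d-1}a]$ is not identically zero on $\mathcal L$. Indeed, it is nonzero at a skew-symmetric tridiagonal matrix with nonzero subdiagonal entries, written in an orthonormal basis starting with $a$. So we may also assume that the vectors $W^ja$ span $\mathbb R^d$. An eigenvector of $W^\top$ orthogonal to $a$ would be orthogonal to all of them, so none exists.

*Step 2: coordinates.* Choose a unit vector $e\perp a$ with $WW^\top a\in\operatorname{span}\{a,e\}$. Put $U=\{a,e\}^\perp$, and write vectors as $(x,y,z)\in U\oplus\mathbb Re\oplus\mathbb Ra$. For $s\in[s_0,s_1]$ let $M_s=sI+W$. Then
$$M_sM_s^\top a=(s^2+2\lambda s)a+WW^\top a\ \perp\ U. \tag{7}$$
Set $m(s)=\|M_s^\top a\|$. We have $m(s)\ge a^\top M_sa=s+\lambda>0$ and $(m^2)'=2(s+\lambda)>0$. So $m$ is positive, with positive derivative.

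Let $C_s$ consist of the $U$-rows of $M_s$. It has full row rank by Step 1, so $P_s=(C_sC_s^\top)^{1/2}$ is positive definite. By (7), the rows of $P_s^{-1}C_s$ and the row $a^\top M_s/m(s)$ are orthonormal. A unique $e$-row completes them to a matrix $R_s\in SO(d)$, which is smooth in $s$. Writing $R_su=(v_U,v_e,v_a)$, we obtain
$$T_W(su)=\big(P_sv_U,\ \ast,\ m(s)v_a\big). \tag{8}$$
Here and below, $\ast$ is a continuous scalar whose value does not matter.

*Step 3: three flows.* For $h=(x,y,z)\in K$ and $s=\|h\|$, define
$$D_1(h)=R_sh,\qquad D_2(h)=\Big(\|x\|\frac{P_sx}{\|P_sx\|},\,y,\,z\Big),\qquad D_3(h)=\frac{m(s)}{s}\,h,$$
with $D_2(h)=h$ when $x=0$. Each is the restriction of a flow map.

- For $D_1$, deform the path $R_s$ smoothly to the constant path $I$ in $SO(d)$. The resulting field is tangent to spheres, and we cut it off outside the shell.
- For $D_2$, use the field $\big(L_sx-\frac{x^\top L_sx}{\|x\|^2}x,\,0,\,0\big)$ with $L_s=\log P_s$, cut off in the same way. It is Lipschitz and preserves $\|x\|$, $y$ and $z$.
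- For $D_3$, extend $m$ to an increasing diffeomorphism of $[0,\infty)$ that is the identity near $0$ and $\infty$, and interpolate linearly with the identity.

Let $D=D_3\circ D_2\circ D_1$. By (8), the map $\Phi=T_W\circ D^{-1}$ on $D(K)$ has the form
$$\Phi(x,y,z)=(\kappa x,\ \ast,\ z).$$
The scalar $\kappa=\|P_sv_U\|/(m(s)\|v_U\|)$ is continuous where $x\neq0$ and lies between two positive constants.

Fix $\eta>0$. Using a cutoff in $\|x\|$, replace $\kappa$ by a convex combination $\tilde\kappa$ of $\kappa$ and $1$ that equals $1$ for $\|x\|\le\eta$ and $\kappa$ for $\|x\|\ge2\eta$. The resulting continuous map $\tilde\Phi$ differs from $\Phi$ by $O(\eta)$.

*Step 4: turning the radial direction into a fixed direction.* Choose a compact rectangle $Q$ in the half-plane $(0,\infty)\times\mathbb R$ that contains $(\|x\|,z)$ and $(\tilde\kappa\|x\|,z)$ for all points of $D(K)$ with $\|x\|\ge\eta$.

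Translate $Q$ far to the right, and then rotate it by a quarter turn. Cutting off the velocity field of this motion gives a compactly supported smooth flow of the half-plane. Its time-one map $\psi=(\psi_1,\psi_2)$ satisfies
$$\psi(\varrho,z)=(c_1-z,\ \varrho-c_2)\quad\text{on }Q$$
for some constants $c_1,c_2$. Define
$$\Psi(x,y,z)=\Big(\psi_1(\|x\|,z)\frac{x}{\|x\|},\ y,\ \psi_2(\|x\|,z)\Big),$$
which is the identity near $x=0$. Both $\Psi$ and $\Psi^{-1}$ are flow maps.

For $h\in D(K)$, the vectors $\Psi(\tilde\Phi(h))$ and $\Psi(h)$ have the same $U$-component. If $\|x\|\ge\eta$, both components equal $(c_1-z)x/\|x\|$. If $\|x\|\le\eta$, then $\tilde\Phi$ changes neither $x$ nor $z$.

Hence $\Psi\circ\tilde\Phi\circ\Psi^{-1}-\mathrm{id}$ takes values in $\operatorname{span}\{e,a\}$. By Tietze's extension theorem, $\Psi\circ\tilde\Phi\circ\Psi^{-1}$ extends from $\Psi(D(K))$ to a rank-two block $f$. The composition $\Psi^{-1}\circ f\circ\Psi\circ D$ is within $O(\eta)$ of $T_W$ on $K$. Apply Lemma B.3 to the flow maps and let $\eta\to0$. ∎

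**Discussion.** The eigenvalue condition is needed to make $m$ increasing. If $\lambda(W)<-s_0$, then $m$ initially decreases, and $D_3$ itself turns a shell inside out.

**Proof of Theorem 3.3.** Let $E$ be the right side of (6).

*Lower bound.* Assume $E>0$, and take $b<c$ attaining the maximum. If $\rho$ vanishes in $(b,c)$, replace $c$ by the first such zero, which does not reduce the drop. Now $\rho$ does not change sign on $[b,c]$. The first term in (4) equals $2E$. The second is $\min_s|\rho(b)+\rho(s)|\ge|\rho(b)|\ge2E$. Theorem 3.1 gives $\mathcal D_{d-1}(F_\rho)\ge E$.

*Upper bound.* The function
$$s\mapsto\max\Big\{0,\ \max_{s_0\le t\le s}|\rho(t)|-E\Big\}$$
is nondecreasing and within $E$ of $|\rho|$. It vanishes at $0$ when $s_0=0$. Approximate it within $\eta$ by an increasing smooth diffeomorphism $\bar\rho$ of $[0,\infty)$ that is linear near $0$ and the identity near $\infty$. Linear interpolation with the identity shows that $F_{\bar\rho}$ is a flow map. Lemma B.3 then settles the case $\rho\ge0$.

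Each coordinate reflection is the limit of the CoLA neurons $h-2e_i\sigma(\tau h_i)/(\tau\sigma'(0))$ as $\tau\to0$. This is the scaling used in Proposition 3.1 of Liu et al. Thus $-I$ is also available, which settles the case $\rho\le0$.

In general, both sides of (6) are continuous in $\rho$, so we may assume that $\rho$ is piecewise linear with finitely many zeros. Start with $\pm F_{\bar\rho}$, matching the initial sign of $\rho$. For each sign change $t$, choose radii $\bar\rho(t)=R_0<\dots<R_d$ very close together. For $i=1,\dots,d$ in turn, apply the rank-one block
$$h_i\mapsto\theta_i(\|h\|)\,h_i,$$
where $\theta_i$ is continuous, $|\theta_i|\le1$, $\theta_i=1$ on $[0,R_{i-1}]$ and $\theta_i=-1$ on $[R_i,\infty)$.

Together these blocks fix states of norm at most $R_0$ and negate states of norm at least $R_d$. They never increase a norm. Outside the transition shells the sign is now correct, so the error is at most $E+\eta$. Inside a transition shell the target is arbitrarily small. The output there has norm at most $R_d$, which is arbitrarily close to $\bar\rho(t)\le E+\eta$. Hence $\mathcal D_1(F_\rho)\le E$. ∎

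**Proof of Proposition 3.4.** Let $\Omega$ be the interior of the collar, and fix $x_0\in\Sigma_0$. Choose $\eta>0$ so that the closed $\eta$-ball about $x_0$ lies in $\Omega$ and $\operatorname{dist}(\Sigma_t,\Sigma_{t+1})\ge\eta$ for all $t\in[-1,0]$.

Suppose that a network $h_L$ is sufficiently close to $F$. Then it takes different values at any two points of the collar at distance at least $\eta$. The same holds for each prefix $G=h_j$.

By excision, $\deg(G,\Omega,G(x_0))$ equals the degree on the $\eta$-ball. For $\|v\|=\eta$, the homotopy
$$G(x_0+(1-t)v)-G(x_0-tv),\qquad0\le t\le\tfrac12,$$
never vanishes and ends at an odd map of $v$. So this degree is odd. This step is the classical argument for invariance of domain.

It follows that one of $G|_{\Sigma_1}$ and $G|_{\Sigma_{-1}}$ has odd winding number about $G(x_0)$. In the first case, $G(\Sigma_1)$ encloses $G(\Sigma_0)$. In the second case, slide both $\Sigma_{-1}$ and $x_0$ one unit along the collar. Their images never meet, so $G(\Sigma_0)$ encloses $G(\Sigma_1)$.

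By Lemma B.1(a), the first coordinate has a strictly larger maximum on $F(\Sigma_0)$ than on $F(\Sigma_1)$. This persists for $h_L$, so $h_L(\Sigma_1)$ does not enclose $h_L(\Sigma_0)$. By Lemma B.1(c), some layer is neither injective nor a block of rank below $d$. Thus $\mathcal D_{d-1}(F)>0$.

Finally, the set $\{F:\mathcal D_{d-1}(F)=0\}$ is closed. Near an interior point $x_0$, any $F$ can be changed arbitrarily little so that it equals $F(x_0)+\eta^2(x-x_0)/\|x-x_0\|^2$ on a small shell $\eta\le\|x-x_0\|\le2\eta$. The modified map satisfies the hypotheses, so the set has empty interior. ∎

**Proof of Proposition 4.1.** First add $\|x\|$ to the spare coordinate, which then holds $s=\|x\|$.

For $F_\rho$, multiply each of the first $d$ coordinates in turn by $\rho(s)/s$, extended by constants outside $[s_0,s_1]$. These blocks are invertible when $\rho>0$.

For $T_W$, use the Smith normal form over the Euclidean domain $\mathbb R[s]$. It writes $sI+W$ as a product of elementary shears and diagonal matrices with polynomial entries. Each factor can be applied one coordinate at a time. Then divide each of the first $d$ coordinates by $\max\{s,s_0\}$. ∎

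## B Auxiliary Lemmas

**Lemma B.1.**

*(a) If $X$ encloses $Y$, then $\max_Xa^\top x\ge\max_Ya^\top y+\operatorname{dist}(X,Y)$ for every unit vector $a$.*

*(b) Continuous injections $\mathbb R^d\to\mathbb R^d$ preserve enclosure.*

*(c) Let $h_0=\mathrm{id}$ and $h_j=f_j\circ h_{j-1}$, with each $f_j$ continuous. Suppose that $X$ encloses $Y$, that $h_L(X)$ does not enclose $h_L(Y)$, and that for every $j$ one of $h_j(X)$, $h_j(Y)$ encloses the other. Put $\delta_j=\operatorname{dist}(h_j(X),h_j(Y))$. Then, for some non-injective $f_j$, the set $(h_j-h_{j-1})(X\cup Y)$ has width at least $\delta_{j-1}+\delta_j$ in every direction.*

*Proof.* (a) Start at a maximizer in $Y$ and follow the ray in direction $a$. The ray must meet $X$, after travelling at least $\operatorname{dist}(X,Y)$.

(b) Let $O$ be the bounded component of $\mathbb R^d\setminus X$ containing $Y$. By invariance of domain, $f(O)$ is open. It is also bounded, connected and disjoint from $f(X)$. Its boundary lies in $f(\overline O)\setminus f(O)\subset f(X)$. So it is a bounded component of $\mathbb R^d\setminus f(X)$.

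(c) Let $j$ be the first index at which $h_j(X)$ does not enclose $h_j(Y)$. Then $h_j(Y)$ encloses $h_j(X)$, and $f_j$ is not injective by (b). Given a unit vector $a$, let $p\in Y$ maximize $a^\top h_j$ and let $q\in X$ maximize $a^\top h_{j-1}$. By (a),
$$a^\top\big(h_j(p)-h_j(q)\big)\ge\delta_j,\qquad a^\top\big(h_{j-1}(q)-h_{j-1}(p)\big)\ge\delta_{j-1}.$$
Adding the two inequalities proves the claim. ∎

**Lemma B.2.** *Let $G$ be continuous on $b\le\|x\|\le c$. Suppose that $G(S_b)\cap G(S_c)=\emptyset$, and that $G(bu)\neq G(-su)$ for all $u$ and all $s\in[b,c]$. Then one of $G(S_b)$, $G(S_c)$ encloses the other.*

*Proof.* For unit vectors $u,v$, define
$$\Gamma(u,v)=\frac{G(bu)-G(cv)}{\|G(bu)-G(cv)\|}.$$
Let $w_1$ and $w_2$ be its mod 2 degrees in $u$ and in $v$. In the mod 2 homology of the product of the two spheres, the antidiagonal $u\mapsto(u,-u)$ is the sum of the two factors. So $u\mapsto\Gamma(u,-u)$ has mod 2 degree $w_1+w_2$.

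As $s$ decreases from $c$ to $b$, the nonvanishing maps $G(bu)-G(-su)$ deform this map to an odd one. Borsuk's theorem gives $w_1+w_2=1$.

If $w_1=1$, then $G|_{S_b}$ has nonzero winding number about a point of $G(S_c)$. That point lies in a bounded component of $\mathbb R^d\setminus G(S_b)$, and so does the whole connected set $G(S_c)$. The case $w_2=1$ is symmetric. ∎

**Lemma B.3.** *Every flow map is a locally uniform limit of compositions of CoLA neurons.*

*Proof.* Let $\mathcal S$ be the set of these compositions. Call a continuous vector field $\xi$ *reachable* if, for every compact $C$,
$$\inf_{N\in\mathcal S}\ \max_C\|N-\mathrm{id}-t\xi\|=o(|t|)\qquad(t\to0).$$
Each field $v\,\sigma(w^\top h)$ is reachable. Reachable fields are closed under scalar multiples and locally uniform limits. They are closed under sums, by composing the approximants.

If $\xi$ is reachable and locally Lipschitz, Euler's method with local error $o(t)$ approximates its flow by elements of $\mathcal S$, on any compact set where the flow exists. For smooth reachable $\xi$ and $\zeta$, the commutator of their flows at time $\sqrt{|t|}$, taken in the appropriate order, is $\mathrm{id}+t[\xi,\zeta]+o(t)$. Here $[\xi,\zeta]=(D\zeta)\xi-(D\xi)\zeta$. So their bracket is reachable.

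For a linear form $\ell$, as $\tau\to0$,
$$\frac{\sigma(\tau\ell)}{\tau\sigma'(0)}\to\ell,\qquad\frac{\sigma(\tau\ell)+\sigma(-\tau\ell)}{\tau^2\sigma''(0)}\to\ell^2 .$$
The fields $\ell^nv$ span the homogeneous polynomial fields of degree $n$. Hence all fields of degrees one and two are reachable.

Assume that degree $n\ge2$ is reachable, and take $\ell(v)=1$. Then
$$[\ell^2v,\ \ell^nv']=\ell^{n+1}\big(nv'-2\ell(v')v\big).$$
This gives $\ell^{n+1}v'$ for every $v'\in\ker\ell$. When $n\ge3$, choosing $v'=v$ also gives $\ell^{n+1}v$. When $n=2$, use linear coordinates with $\ell=x_1$ and $v=\partial_1$, in which
$$x_1^3\partial_1=[x_1^2\partial_2,\ x_1x_2\partial_1]+2\,[x_1^2\partial_1,\ x_1x_2\partial_2].$$
So degree $n+1$ is reachable.

By the Weierstrass theorem, every continuous field vanishing at the origin is reachable. Freezing a time-dependent field on short time intervals completes the proof. ∎
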